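# Compound TCP with threshold-based queue policies: oscillations, utilisation and lower bounds in a fluid model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small packet-dropping thresholds keep queueing delays low, and they are usually tuned by a local stability condition. We ask how much link utilisation can be gained by giving up this condition, or by changing the drop rule. We study the small-buffer fluid model of Compound TCP, with one link and one round-trip time, as the per-flow bandwidth-delay product $W$ tends to infinity. The flows start below their equilibrium window. Let $\varepsilon_0=\alpha W^{k-1}$, where $\alpha$ and $k$ are the window increase parameters.

For the threshold-based policy of Manjunath and Raina, we derive an asymptotic formula for the long-run utilisation that holds uniformly over all thresholds. The best locally stable threshold leaves a fraction $\sim\frac2\pi(2-k)\varepsilon_0\log W$ of the link unused. The best threshold overall is unstable, and leaves $\sim(2-k)\varepsilon_0\log W/\log\log W$ unused. At a threshold $\sim\varepsilon_0^{-1}\log(1/\varepsilon_0)$, utilisation falls abruptly from $1$ to $(1-k)/(2-k)$. We then consider rules whose drop probability is any non-decreasing function of the instantaneous queue size, rising from $0$ to $1$. Suppose that one such rule must serve all bandwidth-delay products in $[W,RW]$, where $R\to\infty$ and $\varepsilon_0\log R\to0$. We prove that, stable or not, it leaves at least $(1-o(1))(2-k)\varepsilon_0\log R/\log\log R$ of the link unused in the worst case. An explicit rule attains this bound.

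## I. Introduction

Router buffers absorb bursts of traffic, but a buffer that stays full delays every packet. Queue management policies such as Random Early Detection (RED) [2] therefore drop packets early. Manjunath and Raina [1] analysed RED together with Compound TCP [3], and recommended a simpler rule: drop a packet whenever it finds $q$ packets in the queue. In their fluid model, the equilibrium window $w^*$ is locally stable if
$$\alpha\,q\,(w^*)^{k-1}<\pi/2.\tag{1}$$

Conditions of this kind are known for other topologies and for heterogeneous delays [4], [5]. A recent router mechanism uses one to set the threshold online [6]. The rationale is that limit cycles appear beyond the stability boundary, and that they cost utilisation. However, a small threshold also costs utilisation, since it drops packets at loads well below capacity. A local analysis cannot weigh these two costs against each other.

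The closest earlier work is that of Raina and Wischik [7]. They asked how oscillations affect goodput in this model, and studied the question with a Poincaré–Lindstedt expansion about the bifurcation. Shakkottai, Srikant and Meyn [8] bounded the rates of delayed congestion controllers that need not be stable. We are not aware of an earlier result that determines the utilisation far from the bifurcation, or that bounds it over all drop rules of the above kind.

Our analysis borrows from the study of Wright's equation, which is the formal limit of the model for large thresholds. The excursion argument in Section III-A is Wright's [9]. The double-exponential pulse in Section IV-B is familiar from the large-gain analysis of that equation [10], [11]. Those results do not transfer directly, because our window may fall by a constant or even an unbounded factor. Deterministic sawtooth calculations for Compound TCP appear in [12].

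We address the following questions:

(i) what utilisation does the threshold-based policy give when (1) fails?

(ii) which threshold is best, and at which threshold does utilisation collapse?

(iii) how much can be gained from any other drop profile?

We first describe the model (Section II), and analyse its oscillations under a general drop profile (Section III). We then answer (i) and (ii), for large windows and for flows that start below equilibrium (Section IV). The best threshold exceeds the stability boundary by a factor of order $\log\log W$, and collapse occurs at a factor of order $\log W$. Next, we answer (iii) with a lower bound and a matching construction, for non-decreasing profiles that must serve a wide range of bandwidth-delay products (Section V). These two bounds also hold with the exact loss probability of a Markovian queue. Section VI concludes, and the Appendix gives a non-asymptotic example.

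## II. Models

### A. Compound TCP

Many long-lived flows, with a common round-trip time $\tau$, share a link of per-flow capacity $\tilde C$. Let $W=\tilde C\tau$, and take $\tau$ as the unit of time. As in [1], the average window follows
$$\dot w(t)=\Big(\alpha w(t)^{k-1}\big(1-p(w(t-1))\big)-\beta w(t)\,p(w(t-1))\Big)\,w(t-1),\tag{2}$$
with a positive continuous history on $[-1,0]$. The constants $\alpha,\beta>0$ and $0\le k<1$ are fixed. Their default values are $\alpha=1/8$, $\beta=1/2$, $k=3/4$, and TCP Reno is the case $\alpha=1$, $\beta=1/2$, $k=0$. The loss probability is $p(w)=f(\varrho)$, where $\varrho=w/W$ is the load.

### B. Drop profiles

A *drop profile* is a non-decreasing sequence $h(0),h(1),\dots$ with $h(0)=0$ and $h(j)=1$ for all large $j$. A packet that finds $j$ packets in the queue is dropped with probability $h(j)$.

The *marking approximation* [1], [13] takes the queue size $Q$ to satisfy $\Pr(Q\ge j)=\min(\varrho,1)^j$. This gives
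$$f(\varrho)=\sum_{j\ge1}\big(h(j)-h(j-1)\big)\min(\varrho,1)^j.\tag{3}$$
For the threshold-based policy we obtain $f(\varrho)=\min(\varrho,1)^q$, which is the formula of [1], capped at $1$.

The *exact loss model* uses the stationary law of an M/M/1 queue from which the dropped packets are removed. With $c_j=\prod_{i<j}(1-h(i))$,
$$f(\varrho)=\pi_0(\varrho)\sum_jc_jh(j)\varrho^j,\qquad \frac1{\pi_0(\varrho)}=\sum_jc_j\varrho^j.\tag{4}$$
Here $\varrho f'(\varrho)=\operatorname{Cov}(Q,h(Q))>0$ and $\varrho(1-f)=1-\pi_0$. Also $\Pr(Q\ge j)\le\varrho^j$, so (4) never exceeds (3).

In both models, $f$ is continuous, is strictly increasing while it is below $1$, and satisfies
$$f(\varrho)\le\varrho,\qquad \varrho\,(1-f(\varrho))\le1.\tag{5}$$

### C. Equilibrium, stability and utilisation

The equilibrium is the unique solution of
$$p^*=f(w^*/W)=\frac1{1+(\beta/\alpha)(w^*)^{2-k}}.\tag{6}$$
The window $w^*$ increases with $W$. By (5), $W\le w^*/p^*$, so $w^*\to\infty$ as $W\to\infty$, uniformly over profiles. Consequently
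$$\varepsilon:=\alpha(w^*)^{k-1}\to0,\qquad p^*=\frac{\varepsilon(1-p^*)}{\beta w^*}=o(\varepsilon).$$
We also write $\varepsilon_0=\alpha W^{k-1}$.

Let $E=\varrho f'(\varrho)/f(\varrho)$ at equilibrium. The characteristic equation is $\zeta+a+be^{-\zeta}=0$, with $a=(2-k)\varepsilon(1-p^*)$ and $b=\varepsilon E$. Its roots all have negative real parts if $b\le a$, or if $b>a$ and
$$\sqrt{b^2-a^2}<\cos^{-1}(-a/b).\tag{7}$$
If (7) is strictly reversed, some root has positive real part [14]. Thus the equilibrium is stable when $\varepsilon E<\pi/2$, and stability requires $\varepsilon E\le\pi/2+O(\varepsilon)$.

The *utilisation* $U$ of a solution is any limit point, as $T\to\infty$, of
$$\frac1T\int_0^T\frac{w(t)\,\big(1-p(w(t))\big)}{W}\,dt.$$
Our bounds hold for every such limit point. The *deficit* is $\Delta=\log(1/U)$. When $\Delta$ is small, it is asymptotically the unused fraction of the link.

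A *start-up solution* is one whose history satisfies $w\le w^*e^{-3\varepsilon}$.

We make three remarks on this setting.

(i) This is the small-buffer regime, in which the queue settles much faster than a round-trip time. RED without averaging is one drop profile in this regime. The per-flow fluid queue that [1] uses for RED is a different model.

(ii) Lower bounds that rely on oscillation need some restriction on the history, since an unstable equilibrium is still a solution. For large $W$, every history below $w^*/2$ gives a start-up solution.

(iii) All limits are taken as $W\to\infty$. To prove that an estimate is uniform, we consider an arbitrary sequence of systems and solutions, and pass to subsequences freely.

## III. Compound TCP with a general drop profile

Let $u=w/w^*$, $v=u^{2-k}$ and $P(u)=p(w^*u)/p^*$. A subscript $\tau$ denotes evaluation at time $t-1$. Since $\beta wp=\varepsilon(1-p^*)uP(u)$, equation (2) can be written as
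$$(\log u)'=\varepsilon u^{k-2}u_\tau(1-p_\tau)-\beta w_\tau p_\tau=\varepsilon u_\tau\Big[1-P_\tau+(u^{k-2}-1)(1-p_\tau)\Big],\tag{8}$$
or as
$$\dot v=(2-k)\big[\varepsilon u_\tau(1-p_\tau)-\beta w_\tau p_\tau\,v\big].\tag{9}$$
Equation (9) is linear in $v$, so solutions exist and stay positive for all time.

### A. Bounds for all solutions

When $u\ge1$, (8) gives $(\log u)'\le\varepsilon u_\tau(1-P_\tau)$. This is at most $\varepsilon$, and it is at most $0$ if $u_\tau\ge1$. Hence, during an excursion above $1$, $\log u$ rises only in the first unit of time, and at a rate of at most $\varepsilon$.

When $u\le1$, we have $(\log u)'\ge\varepsilon u_\tau(1-P_\tau)$. Hence, during an excursion below $1$, $\log u$ falls only in the first unit of time.

A solution that eventually stays on one side of $1$ is therefore eventually monotone, and (8) forces its limit to be $1$. It follows that every solution satisfies, for all large $t$,
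$$-\varepsilon e^\varepsilon P(e^\varepsilon)\le\log u(t)\le\varepsilon.\tag{10}$$
For a start-up solution, the upper bound holds throughout, and the lower bound holds from the first time at which $u=1$. By (9), the upper bound implies $\dot v\le3\varepsilon$.

Since $p^*=o(\varepsilon)$, we obtain, for large $W$,
$$\log\frac W{w^*}-\varepsilon\ \le\ \Delta\ \le\ \log\frac W{w^*}+2\varepsilon P(e^\varepsilon),\tag{11}$$
where the second inequality assumes $\varepsilon P(e^\varepsilon)\le1$.

### B. The climb

For the rest of this section, we consider start-up solutions and assume that the loss probability is *steep*:
$$P(e^{-c\varepsilon})\to0\quad\text{for every fixed }c>0.\tag{12}$$
Put $\sigma=P(e^{-\varepsilon/2})$. Call a time $t_0$ *quiet* if $u\le e^{-3\varepsilon}$ on $[t_0-1,t_0]$. The *climb* is the interval from $t_0$ until $u$ first reaches $1$. On the climb,
$$\dot u=\varepsilon u^{k-1}u_\tau(1-r),\qquad r=P_\tau\big(p^*+(1-p^*)v\big)\in[0,P_\tau].$$
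So $u$ increases, and by Section III-A it reaches $e^{-\varepsilon/2}$ at some time $t'$. Above the level $e^{-3\varepsilon}$ we have $(\log u)'\le\varepsilon e^{6\varepsilon}$, so $t'>t_0+2$.

On the part of the climb that lies in $[t',t'+1]$, we have $r\le\sigma$ and $u_\tau=1-O(\varepsilon)$. Thus $(\log u)'>\varepsilon/2$ there, and the climb ends before $t'+1$. In particular, $r\le\sigma$ on the whole climb.

Fix $c\in(0,1)$. If $t\ge t_0+1$ lies in the climb and $u_\tau\ge c$, then $0\le v-v_\tau\le3\varepsilon$. Hence
$$\dot u=\varepsilon u^k\big(1+O(\sigma)+O_c(\varepsilon)\big).\tag{13}$$
Now move the origin of time to the end of the climb. Equation (13) gives
$$\log u(t)=\varepsilon t\,\big(1+O(\varepsilon+\sigma)\big),\qquad-1\le t\le0.\tag{14}$$

### C. The burst of losses

For $0\le t\le1$, we have $u\le e^\varepsilon$, $1-O(\varepsilon)\le u_\tau\le1$ and $p_\tau\le p^*$. Integrating (8) yields
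$$\log u(t)\ge\varepsilon t-O(\varepsilon^2)-\varepsilon\int_{-1}^0P(u(\xi))\,d\xi=\varepsilon\,(t-o(1)),\tag{15}$$
where the last step uses (12) and (14). The window thus keeps growing for almost a full round-trip time after it passes the equilibrium.

Define the *size* of the resulting burst by
$$m=\beta\int_0^2w\,p(w)\,dt.$$
Solving (9) from $t=1$, where $v\le1+3\varepsilon$, we find
$$v(t)\le e^{-(2-k)m}+12\varepsilon,\qquad3\le t\le4.\tag{16}$$

Suppose that every climb is followed by a burst of size at least $m_0$, where $m_0/\varepsilon\to\infty$. Then (16) shows that time $4$ is quiet, so another climb follows. Let it end at time $T$. We call $[0,T]$ a *cycle*, and $s=-\log u(4)$ its *depth*. By (16), $s\ge(1-o(1))m_0$ if $m_0$ is bounded, and $s\to\infty$ if $m_0\to\infty$. By (10), $s\le\varepsilon e^\varepsilon/p^*\le2\beta w^*$.

### D. Utilisation over a cycle

Define
$$F(s)=\frac{\int_{e^{-s}}^1u^{1-k}\,du}{\int_{e^{-s}}^1u^{-k}\,du}=\frac{1-k}{2-k}\cdot\frac{1-e^{-(2-k)s}}{1-e^{-(1-k)s}},\qquad\Phi(s)=\log\frac1{F(s)}.\tag{17}$$
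The function $\Phi$ is increasing and bounded, with $\Phi(s)\le s$, and $\Phi(s)\sim s/2$ as $s\to0$. Hence $\Phi((1+o(1))s)=(1+o(1))\Phi(s)$, uniformly in $s$.

Let $\bar s=\min(s,1)$, so that $\bar s/\varepsilon\to\infty$. We show that
$$T\sim\frac1\varepsilon\int_{e^{-s}}^1u^{-k}\,du,\qquad\int_0^T\big(1-u(1-p)\big)\,dt\sim\frac1\varepsilon\int_{e^{-s}}^1(1-u)u^{-k}\,du.\tag{18}$$
The two right-hand sides are of order $\bar s/\varepsilon$ and $\bar s^2/\varepsilon$, respectively.

First, the interval $[0,5]$ contributes only $O(\bar s)$ to the integral on the left. This is clear if $s\ge1$. If $s\le1$, the bound $\dot v\le3\varepsilon$ gives $v\ge v(4)-12\varepsilon$ on $[0,4]$, and $u$ increases on $[4,5]$. So $|1-u|=O(s)$ on $[0,5]$. Integrating (8) over $[1,5]$ then gives $\beta\int_0^4wp\,dt=O(s)$, which bounds the term containing $p$. On the climb $p\le p^*=o(\varepsilon)$, so that term is negligible there as well.

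If $s$ is bounded, then (13) holds on $[5,T]$, and $u(5)=e^{-s}+O(\varepsilon)$. Changing the variable from $t$ to $u$ proves (18).

If $s\to\infty$, the same change of variable applies from one time unit after $u$ reaches a fixed level $c$. It remains to bound the time spent below $c$. On the climb, $u$ increases and $r\le1/2$, so
$$v(t+2)\ge v(t)+\varepsilon u(t)/2.$$
With $z=2u^{1-k}/\varepsilon$ and $\nu=(1-k)/(2-k)$, this reads
$$z(t+2)\ge z(t)\big(1+1/z(t)\big)^\nu.$$
In particular $z(t+2)\ge z(t)^{1-\nu}$. Since $z(4)\ge e^{-2\beta w^*}$, the variable $z$ reaches $1/2$ within $O(\log w^*)$ steps. After that, concavity shows that each step adds at least $(3^\nu-1)/2$. The time spent below $c$ is therefore $O(\log w^*+c^{1-k}/\varepsilon)$, with a constant independent of $c$. As $\varepsilon\log w^*\to0$, letting $c\to0$ proves (18).

By (18), the mean of $u(1-p)$ over the cycle is $\exp(-(1+o(1))\Phi(s))$. Cycles have length $O(1/\varepsilon)$, so an incomplete cycle does not affect the long-run average. We have proved the following.

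**Proposition 1.** *Assume (12), and suppose that every climb is followed by a burst of size at least $m_0$, where $m_0/\varepsilon\to\infty$. Then, after its first climb, every start-up solution consists of consecutive cycles. Their depths are at least $(1-o(1))m_0$ if $m_0$ is bounded, and tend to infinity if $m_0$ does. If the depths of all late cycles lie in $[s_-,s_+]$, then*
$$(1-o(1))\,\Phi(s_-)\ \le\ \Delta-\log\frac W{w^*}\ \le\ (1+o(1))\,\Phi(s_+).$$

## IV. Compound TCP with the threshold-based queue policy

We now take $f(\varrho)=\min(\varrho,1)^q$, so that $P(u)=\min(u^q,1/p^*)$. Define
$$A=q\varepsilon,\qquad L=\log\frac1{p^*}=q\log\frac W{w^*},\qquad\delta=\frac{e^A}q.$$
The gain $A$ is the left-hand side of (1). By (6), $L=(2-k)\log w^*+O(1)$, so $L\to\infty$ and $\varepsilon L^2\to0$. If $A\to\infty$, then (12) holds, with $\sigma=e^{-A/2}$. After passing to a subsequence, we are in one of three regimes.

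### A. Small gain

Suppose that $A\le\frac12\log L$. Then (11) gives, for every solution,
$$|\Delta-L/q|\le2Ae^A/q=o(L/q).$$
Also $\Phi(\delta)\le\delta=o(L/q)$.

### B. Large gain, bounded $\delta$

Suppose that $A\to\infty$ and that $\delta$ is bounded. Since $\delta/\varepsilon=e^A/A$, we have $\delta/\varepsilon\to\infty$ and $A=O(L)$. In particular, $A\varepsilon\to0$. Under the upper bound in (10),
$$p\le p^*e^A\le\frac{\delta A}{\beta w^*}=o(\delta),$$
so the cap on $p$ is not reached.

We first bound the burst size from below. By (14), and because $\log u(t)\le\varepsilon t$ for $t\ge0$,
$$P(u(t))\le(1+o(1))e^{At},\qquad-1\le t\le1.$$
Fix $K>0$. For $0\le t\le1+K/A$, we have $u_\tau=1+O(\varepsilon)$ by (14) and (15), and $p_\tau=O_K(p^*)$. Equation (8) therefore gives
$$q(\log u)'\ge A-O(A\varepsilon)-(1+o(1))Ae^{A(t-1)}.$$
Integrating, $q\log u(t)\ge At-e^{A(t-1)}-o(1)$. In particular, $u\ge1$ when $|t-1|\le K/A$. Substituting $\xi=A(t-1)$ on this interval, we obtain
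$$m\ge(1-o(1))\,\frac{\varepsilon e^A}{A}\int_{-K}^Ke^{\xi-e^\xi}\,d\xi.$$
The integral tends to $1$ as $K\to\infty$. Hence $m\ge(1-o(1))\delta$.

Next, we bound the depth from above. This step applies to every solution, at all sufficiently late times. Let $n=q+1$, and put
$$y=n\beta wp=n\varepsilon(1-p^*)u^n,\qquad\Lambda(t)=\int_{t-1}^ty(\xi)\,d\xi.$$
By (8),
$$y(\xi+1)=y(\xi)\exp\Big(n\varepsilon\int_\xi^{\xi+1}\frac{u_\tau(1-p_\tau)}{v}\,dt-\Lambda(\xi)\Big).$$
If $u(\xi+1)\le1$, then $y(\xi+1)\le n\varepsilon$. Otherwise $v\ge1-3\varepsilon$ on $[\xi,\xi+1]$, and the integrand is at most $1+O(\varepsilon)$. In either case,
$$y(\xi+1)\le n\varepsilon+(1+o(1))\,e^A\,y(\xi)e^{-\Lambda(\xi)}.$$
For $\xi\in[t-1,t]$, we have $\Lambda(\xi)\ge Z(\xi):=\int_{t-1}^\xi y$. Integrating over $\xi$ gives
$$\Lambda(t+1)\le n\varepsilon+(1+o(1))\,e^A\int_{t-1}^tZ'e^{-Z}\,d\xi\le(1+o(1))\,e^A.$$

Consider an excursion below $1$ that starts at time $t$. It falls only during $[t,t+1]$, and by (8) the fall in $\log u$ is at most $\Lambda(t)/n$. So, eventually, $\log u\ge-(1+o(1))\delta$.

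Every solution therefore has $\Delta\le L/q+(1+o(1))\delta$. For a start-up solution, all late cycles have depth $(1+o(1))\delta$, and Proposition 1 gives $\Delta=L/q+(1+o(1))\Phi(\delta)$.

### C. Unbounded $\delta$

Suppose that $\delta\to\infty$, which forces $A\to\infty$. By (14), $\int_{-1}^0P(u(\xi))\,d\xi\le2/A$. Then (15) gives
$$q\log u(t)\ge At-O(A\varepsilon)-2,\qquad0\le t\le1.$$

If $A\le L^2$, then $u^q\ge e^{A-4}$ on $[1-1/A,1]$. Hence
$$m\ge\tfrac12\min\big(e^{-4}\delta,\ \beta w^*/L^2\big).$$
If $A>L^2$, then $u^q\ge e^L$ on $[1/2,1]$. So $p=1$ there, and $m\ge\beta w^*/2$.

In both cases $m\to\infty$. Proposition 1 again gives $\Delta=L/q+(1+o(1))\Phi(\delta)$. Together, the three regimes prove our first main result.

**Theorem 1.** *Consider (2) with $p(w)=\min(w/W,1)^q$, and let $A=\alpha q(w^*)^{k-1}$. As $W\to\infty$, uniformly over all thresholds $q\ge1$ and all start-up solutions,*
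$$\Delta=(1+o(1))\left[\frac{\log(1/p^*)}{q}+\Phi\Big(\frac{e^A}q\Big)\right],\tag{19}$$
*with $\Phi$ given by (17). If $e^A/q$ remains bounded, then every positive solution satisfies $\Delta\le(1+o(1))\big(\log(1/p^*)+e^A\big)/q$.*

### D. Choice of threshold

The first term of (19) is the cost of dropping packets early, and the second is the cost of oscillation. We now balance them. Let $L_0=(2-k)\log W$.

The ratio $L/q=\log(W/w^*)$ tends to $0$ exactly when $q/L_0\to\infty$. Other thresholds have a deficit bounded away from $0$, so we assume this condition. Then $L=L_0+O(1)$, and
$$A=q\varepsilon_0e^{(1-k)L/q}=q\varepsilon_0+o(1).$$

A locally stable threshold has $q\le(\pi/2+o(1))/\varepsilon_0$, and stable thresholds exist with $q\sim\pi/(2\varepsilon_0)$. For all of these, Section IV-A gives $\Delta\sim L_0/q$.

For general thresholds, fix $\eta>0$. If $q\varepsilon_0\ge(1+\eta)\log L_0$, then $\delta=\varepsilon e^A/A$ exceeds $\varepsilon_0L_0$ by an unbounded factor. So does $\Phi(\delta)$, since $\varepsilon_0L_0\to0$. For smaller thresholds, $\Delta\ge(1-o(1))L_0/q$. On the other hand, the threshold
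$$q^\circ=\big\lfloor(\log L_0-\log\log L_0)/\varepsilon_0\big\rfloor$$
has $e^A=o(L_0)$, and hence $\Delta\le(1+o(1))L_0/q^\circ$ for every solution.

Finally, if $q\varepsilon_0=\log(1/\varepsilon_0)+\log\log(1/\varepsilon_0)+x$ with $x$ bounded, then $\delta\sim e^x$. Since $e^A/A$ increases for $A\ge1$, we also have $\delta\to\infty$ if $x\to\infty$, and $\delta\to0$ if $x\to-\infty$.

**Corollary 1.** *For start-up solutions in the setting of Theorem 1:*

*(i) The least deficit of a locally stable threshold is $(1+o(1))\frac2\pi\varepsilon_0L_0$.*

*(ii) The least deficit of any threshold is $(1+o(1))\,\varepsilon_0L_0/\log L_0$. The threshold $q^\circ$ achieves this bound from every positive history. Any threshold that achieves it has $q\sim\varepsilon_0^{-1}\log L_0$, and is therefore unstable.*

*(iii) Let $q/L_0\to\infty$, and write $q\varepsilon_0=\log(1/\varepsilon_0)+\log\log(1/\varepsilon_0)+x$. Then $U\to1$ if $x\to-\infty$, $U\to F(e^{x_0})$ if $x\to x_0\in\mathbb R$, and $U\to(1-k)/(2-k)$ if $x\to\infty$.*

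### E. Remarks

(i) The stability boundary, the best utilisation and the collapse occur at three different gains: $A\approx\pi/2$, $A\sim\log\log W$ and $A\sim(1-k)\log W$.

(ii) A burst contains $m/\beta$ losses per flow. Collapse thus begins when the losses within about one round-trip time become comparable to the number of flows. In this sense, synchronisation sets in well after the Hopf bifurcation.

(iii) The limit $(1-k)/(2-k)$ equals $1/5$ for Compound TCP and $1/2$ for Reno. It relies on model (2) allowing many window reductions in one round-trip time, and should not be read as a packet-level prediction. At the threshold $q^\circ$, each burst contains $o(1)$ losses per flow, so this issue does not arise there.

(iv) A larger threshold also permits a longer queue. Corollary 1 concerns utilisation only.

## V. A lower bound for all drop profiles

A router does not know the bandwidth-delay product in advance. We therefore ask one profile to serve every value $W'$ in a range $[W,RW]$. Put $\ell=(2-k)\log R$, and assume throughout this section that
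$$W\to\infty,\qquad R\to\infty,\qquad\varepsilon_0\ell\to0.\tag{20}$$
Unless stated otherwise, $f$ may be given by either (3) or (4).

The idea is as follows. To keep the link busy over the whole range, the loss probability must change by a factor $e^\ell$ over a short interval of loads. Convexity makes it rise at least as fast above that interval, and this produces large bursts.

### A. Convexity of the loss probability

Let $\varphi(\lambda)=\log f(e^\lambda)$, and let $\varphi[\lambda_1,\lambda_2]$ denote the slope of its chord. We claim that, for $\lambda_1<\lambda_2<\lambda_3<0$,
$$\varphi(\lambda_3)-\varphi(\lambda_2)\ge(\lambda_3-\lambda_2)\max\big\{\varphi[\lambda_1,\lambda_2],\ \varphi[\lambda_1,\lambda_3]\big\}-\log\frac{\lambda_2}{\lambda_3}.\tag{21}$$

Under (3), $\varphi$ is the logarithm of a sum of exponentials with non-negative weights. It is convex, and (21) follows.

Under (4), $\varphi-\log\pi_0$ is convex for the same reason. Its chord slopes are at least those of $\varphi$, because $\pi_0$ is decreasing. Moreover, $\pi_0/(1-\varrho)=1+\varrho f/(1-\varrho)$ is increasing for $\varrho<1$. Hence
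$$\frac{\pi_0(e^{\lambda_2})}{\pi_0(e^{\lambda_3})}\le\frac{1-e^{\lambda_2}}{1-e^{\lambda_3}}\le\frac{\lambda_2}{\lambda_3},$$
and (21) follows again.

### B. The lower bound

Suppose that some start-up solution at $W$, and some solution at $RW$, both have deficit at most $D$, where $D\to0$. Let $\lambda^*$ and $\lambda'$ be the logarithms of the two equilibrium loads. The symbols $w^*$, $p^*$, $\varepsilon$ and $P$ refer to the system at $W$.

By (5), $\lambda^*\le-\log(1-p^*)=o(\varepsilon)$, and likewise for $\lambda'$. By (11), both are at least $-D-\varepsilon$. Thus both loads tend to $1$, and $\varepsilon\sim\varepsilon_0$. Equation (6) now gives
$$\varphi(\lambda^*)-\varphi(\lambda')=\ell+o(1),\qquad0<\lambda^*-\lambda'\le D+O(\varepsilon).\tag{22}$$

Consider first a profile that is locally stable at $W$, under (3). Convexity gives
$$\varphi[\lambda',\lambda^*]\le E\le\frac{\pi/2+o(1)}{\varepsilon}.$$
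By (22), $D\ge(1-o(1))\frac2\pi\varepsilon_0\ell$.

Now consider an arbitrary profile. Fix $\eta\in(0,1)$, and take $D=(1-\eta)\varepsilon_0\ell/\log\ell$. Then $\lambda^*-\lambda'\le(1+o(1))D$. We derive a contradiction in three steps.

*Step 1: the loss probability is steep.* Fix $c>0$, and put $\lambda_2=\lambda^*-c\varepsilon$ and $\lambda_3=\lambda^*-c\varepsilon/2$. Then $\lambda_3\le-c\varepsilon/3$, so $\lambda_2/\lambda_3\le3$.

If $\lambda_2\le\lambda'$, or if $\varphi(\lambda_3)\le\varphi(\lambda^*)-\ell/2$, then $P(e^{-c\varepsilon})\le e^{-\ell/2}$ by monotonicity. Otherwise, (22) gives $\varphi[\lambda',\lambda_3]\ge(\log\ell)/(3\varepsilon)$. Applying (21) with $\lambda_1=\lambda'$,
$$-\log P(e^{-c\varepsilon})\ge\varphi(\lambda_3)-\varphi(\lambda_2)\ge\frac c6\log\ell-\log3.$$
In all cases, (12) holds.

*Step 2: $P(e^{(1-\eta/4)\varepsilon})\ge\ell$.* This time put $\lambda_3=\lambda^*+(1-\eta/2)\varepsilon$.

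If $\lambda_3\le-\eta\varepsilon/8$, apply (21) to the points $\lambda'$, $\lambda^*$ and $\lambda_3$. With (22), this gives
$$\varphi(\lambda_3)-\varphi(\lambda^*)\ge(1-o(1))\frac{1-\eta/2}{1-\eta}\log\ell-\log\Big(1+\frac8\eta\Big)\ge\log\ell,$$
and the claim follows by monotonicity.

Otherwise, $\lambda^*+(1-\eta/4)\varepsilon>\eta\varepsilon/8$. The link is overloaded at this point, and (5) gives $f\ge\eta\varepsilon/9$. Hence
$$P(e^{(1-\eta/4)\varepsilon})\ge\eta\beta w^*/9.$$
This exceeds $\ell$, because $\ell=o(W^{1-k})$ by (20).

*Step 3: the deficit at $W$ is large.* By (15), every climb is followed by an interval $[1-\eta/8,1]$ on which $u\ge e^{(1-\eta/4)\varepsilon}$. By Step 2, every burst then has size at least $m_0=\eta\varepsilon\ell/9$. We have $m_0/\varepsilon\to\infty$ and $m_0\to0$, so Proposition 1 gives
$$\Delta\ge-\lambda^*+(1-o(1))\,m_0/2\ge(1-o(1))\,\eta\varepsilon\ell/18.$$
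This exceeds $D$ for large $\ell$, which is the required contradiction.

### C. A profile that attains the bound

Consider the *thinned threshold*: $h(j)=0$ for $j<q$, $h(j)=\theta$ for $q\le j<B$, and $h(j)=1$ for $j\ge B$. Let $A_0=q\varepsilon_0$, and assume that $A_0\ge1$ and $A_0e^{A_0}=o(\ell)$. Set
$$p_0=\frac\alpha\beta W^{k-2},\qquad\theta=4e^{A_0+3}p_0,$$
and take $B$ so large that $e^{-(B-q)/q}\le\theta/B$. Note that $\theta q=O(A_0e^{A_0}/W)\to0$.

For $\varrho\le e^{-1/q}$, both loss models satisfy
$$\theta\varrho^q/4\le f(\varrho)\le2\theta\varrho^q.\tag{23}$$
The upper bound holds because $f\le\theta\varrho^q+\varrho^B$. The lower bound is immediate under (3). Under (4), we use $\pi_0\ge1-\varrho\ge\theta$ to obtain
$$f\ge\theta(1-\varrho)\varrho^q\sum_{i=0}^{B-q}\big(\varrho(1-\theta)\big)^i\ge\theta\varrho^q\,\frac{1-\varrho}{2(1-\varrho+\theta)}\ge\frac{\theta\varrho^q}4.$$

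Fix $W'\in[W,RW]$, and let $\ell'=(2-k)\log(W'/W)$. We locate the equilibrium load $\varrho^*$ at $W'$ by comparing the two sides of (6).

- At $\varrho=e^{-(A_0+2)/q}$, (23) gives $f\ge e\,p_0$. This exceeds the right-hand side of (6).
- At $\varrho=e^{-(\ell'+A_0+6)/q}$, (23) gives $f\le8e^{-3}p_0e^{-\ell'}$. This is less than the right-hand side of (6).

Therefore
$$A_0+2\le q\log(1/\varrho^*)\le\ell'+A_0+6.$$
Taking $W'=W$, and recalling that $w^*$ increases with $W'$, we get $w^*\ge We^{-7\varepsilon_0}$ throughout the range. Hence $q\varepsilon\le A_0+o(1)$, and $\varrho^*e^\varepsilon\le e^{-1/q}$.

By (23), $P(e^\varepsilon)\le9e^{A_0}$, so $\varepsilon P(e^\varepsilon)=o(\ell/q)=o(1)$. Equation (11) now gives, for every solution and every $W'$ in the range,
$$\Delta\le(1+o(1))\,\ell/q.$$
The choice $q=\lfloor(\log\ell-2\log\log\ell)/\varepsilon_0\rfloor$ meets the assumptions on $A_0$, and matches the general lower bound.

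For a stable profile under (3), take $q=\lfloor(\pi/2-\eta)/\varepsilon_0\rfloor$ with $\eta>0$ small and fixed. The choice of $B$ gives $E\le q+1$, so $\varepsilon E<\pi/2$ throughout the range. Letting $\eta\to0$ matches the lower bound for stable profiles. This completes the proof of our second main result.

**Theorem 2.** *Assume (20), where $\varepsilon_0=\alpha W^{k-1}$ and $\ell=(2-k)\log R$.*

*(i) Under either (3) or (4), and for every drop profile, either all start-up solutions at $W$ or all solutions at $RW$ have*
$$\Delta\ge(1-o(1))\,\frac{\varepsilon_0\ell}{\log\ell}.$$
*The error term is uniform over profiles.*

*(ii) Under either (3) or (4), a thinned threshold gives $\Delta\le(1+o(1))\,\varepsilon_0\ell/\log\ell$ for every positive solution and every bandwidth-delay product in $[W,RW]$.*

*(iii) Under (3), among profiles that are locally stable throughout $[W,RW]$, the least worst-case deficit is $(1+o(1))\frac2\pi\varepsilon_0\ell$.*

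### D. Remarks

(i) To leading order, no non-decreasing drop curve improves on a thinned threshold. This includes the linear curve of RED without averaging.

(ii) Under (3), insisting on local stability multiplies the least deficit by $(1+o(1))\frac2\pi\log\log R$. This factor is unbounded, but it grows very slowly.

(iii) Thinning can matter more. Under (3), Corollary 1 shows that every plain threshold has deficit at least $(1-o(1))\varepsilon_0L_0/\log L_0$ at $W$. When $R=W^{o(1)}$, this exceeds the optimum by an unbounded factor.

## VI. Conclusions

We studied utilisation in the small-buffer fluid model of Compound TCP, for large windows and for flows that start below equilibrium. For the threshold-based policy, one formula covers every threshold. It shows that the best threshold lies beyond the Hopf bifurcation, and that utilisation collapses only at a still larger threshold. We then determined, to leading order, the best worst-case utilisation that a non-decreasing drop profile can offer over a wide range of bandwidth-delay products.

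### A. Avenues for future work

Our results concern one link and one round-trip time, and we have not tested them in packet-level simulations. With heterogeneous delays, the flows with the shortest round-trip time react first, which may limit the bursts. Theorem 2 does not cover policies that average the queue size or measure the arrival rate. It would also be useful to extend Theorem 1 to the exact loss model (4).

## Appendix: Numerical example

We show that an unstable threshold can already be better at a finite window. Take the default Compound parameters, $W=10^4$ and $p(w)=\min(w/W,1)^q$. For $q\ge100$, equation (6) gives $L/q=12.8992/(q+1.25)$ to the precision shown.

Every $q\ge124$ has $A\ge1.59$ and $a\le0.0161$, and is unstable by (7). Since $w^*$ increases with $q$, the equilibrium of any stable threshold has $\Delta\ge0.1038$. Its utilisation is thus below $0.902$.

Now take $q=170$. Then $L/q\le0.07533$, $\varepsilon\le0.01274$ and $A\le2.166$. Put $x=q\log u$, and consider late times.

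In the unit interval before a zero of $x$, (9) and (10) give $v\ge1-1.25\varepsilon e^\varepsilon$. By (8), $\dot x\le2.23$ on that interval. The excursion argument of Section III-A now gives
$$x\le2.166\int_{-1}^0\big(1-e^{2.23\xi}\big)\,d\xi<1.3,\qquad x\ge-2.166\,e^{1.3/170}\big(e^{1.3}-1\big)>-5.83.$$

Let $\langle\cdot\rangle$ denote a long-run average along any sequence of times for which the averages converge. Averaging (8),
$$\langle1-P\rangle=\big\langle(u-1)(P-1)\big\rangle+\big\langle u_\tau(1-u^{k-2})(1-p_\tau)\big\rangle\le0.035+0.01.$$
Hence $\langle e^x\rangle\ge0.95$. On $[-5.83,1.3]$, convexity gives $e^x\le0.003+3.67(x+5.83)/7.13$, so $\langle x\rangle\ge-4$.

Since $p<1.1\times10^{-5}$, Jensen's inequality yields
$$\Delta\le0.07533+4/170+2\times10^{-5}<0.099.$$
Every solution at the unstable threshold $q=170$ therefore has utilisation above $0.905$, which exceeds the equilibrium utilisation of every stable threshold.
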